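\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\algbox}[2]{\begin{center}\fbox{\begin{minipage}{0.94\textwidth}\textbf{#1}#2\end{minipage}}\end{center}}

\title{Multi-Player Bandits with Colluding Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic multi-player bandits in which players enter and leave at arbitrary times, and any subset of them may collude against the rest. We give an algorithm with regret $\tilde O(\sqrt{xT})$, where $x$ bounds the total number of players, under which no coalition of any size can gain more than $\tilde O(\sqrt{xT})$ by deviating. Both bounds are polynomial in the number of arms and optimal in $x$ and $T$ up to logarithms. The players share a clock, but they are anonymous, know neither their number nor the reward gaps, and learn nothing about an arm's reward when they collide on it. The main tool is a punishment that uses no information about rewards: it prevents any $c$ out of $n$ players from holding any arm for more than a $c/n$ fraction of the time, although $c$ and $n$ are unknown. The same tool gives logarithmic bounds for a fixed population. It also gives an approximate Nash equilibrium with logarithmic regret against random serial dictatorship when different players have unrelated means, which answers a question of Boursier and Perchet.
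\end{abstract}

\section{Introduction}

In the multi-player bandit problem, several players repeatedly choose among the same $K$ arms, and players who choose the same arm collide and earn nothing. The standard example is a set of radios sharing channels of unknown quality. \citet{rss} gave the Musical Chairs (MC) algorithm for a fixed set of players, and the Dynamic Musical Chairs (DMC) algorithm, with regret $\tilde O(\sqrt{xT})$, for a population that changes $x$ times. Both rely on obedience: a player who refuses to leave the best arm is simply allowed to keep it. Their paper ends by asking for algorithms that selfish players would choose to follow.

The natural remedy is to take turns on the good arms and punish deviations with collisions. However, their model withholds the information that a punishment seems to require. A collision hides the reward, so a deviator who sits on an arm can keep a newcomer from ever learning whether it is valuable. A collision does not reveal who caused it, so the punishers cannot tell deviators from each other. Finally, the number of players must be inferred from collisions, which a coalition can manipulate.

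We show that punishment is possible nonetheless. Our results are as follows.
\begin{itemize}
\item We give a subroutine, Quota, of length polynomial in $K$, that uses only collision indicators. If $n-c$ players run it, then the other $c$ hold each arm for at most a $c/n$ fraction of the rounds in expectation, whatever they do (Theorem~\ref{thm:quota}).
\item For a fixed population we give the Rotating Chairs (RC) algorithm. Its regret, and the most that any coalition can gain by deviating, are both logarithmic in $T$ (Theorem~\ref{thm:static}).
\item When each player has her own means, with no relation between the means of different players, a variant of RC is an $O(\log T)$-Nash equilibrium and has logarithmic regret against random serial dictatorship (Theorem~\ref{thm:hetero}).
\item For a changing population we give the Dynamic Rotating Chairs (DRC) algorithm. Its regret and the gain of any coalition are $\tilde O(\sqrt{xT})$ (Theorem~\ref{thm:dynamic}). This rate is optimal even for obedient players (Theorem~\ref{thm:lower}).
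\end{itemize}
The deviators may know the means, the schedule of entries and exits, and everything that has happened so far. Like DMC, the DRC algorithm uses a shared clock and is tuned with a bound on $x$. Unlike DMC, it needs no gap between the means and lets players enter and leave at any round. It also uses deliberate collisions as signals, which DMC does not.

Section~\ref{sec:setting} defines the model, and Section~\ref{sec:alg} presents the algorithms and their guarantees. Section~\ref{sec:compare} gives lower bounds and explains where earlier approaches fail. Section~\ref{sec:discussion} lists limitations and open questions. The proofs are in Appendix~\ref{app}.

\subsection*{Related Work}

Most of the literature, surveyed by \citet{survey}, assumes obedient players. Changing populations were considered by \citet{avner}, \citet{rss}, \citet{hanawal} and, for entries only, \citet{sic}. \citet{fan} remove the shared clock and obtain regret $O(\sqrt{T\log T}+\log T/\Delta^2)$ for a fixed number of players and arms, where $\Delta$ is a reward gap. Two other questions of \citet{rss} have been addressed for fixed populations: unknown gaps by \citet{lugosi}, and adversarial rewards by \citet{blps} and \citet{gan}.

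The closest work is that of \citet{bp}, who constructed approximate Nash equilibria with logarithmic regret. Their population is fixed, and their algorithms assume that a player sees the reward drawn by her arm even when she collides. Their theorems concern one deviator. They remark that several deviators can be tolerated if the number of players is known in advance, but that several deviators can corrupt its estimation. Their punishment is computed from estimates of the deviator's means. For player-dependent means it therefore needs the players' means to be close to each other. They suggest that punishment is not possible in the general heterogeneous case, and leave open whether robust algorithms exist there. They also prove that no algorithm has both sublinear regret and sublinear incentive to deviate if players observe only their own rewards and do not know their number.

\citet{xu} obtain an approximate Nash equilibrium in a different model, where colliding players share the reward. \citet{mahesh} study attackers who cause collisions, with the aim of limiting the victims' loss. \citet{cigler} study symmetric equilibria of repeated resource allocation games without bandit learning. We know of no earlier incentive guarantee for the dynamic model of \citet{rss}, even against one deviator, and of none against coalitions when the number of players is unknown.

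Several of our components are borrowed. The seating procedure and the use of epochs come from \citet{rss}, signalling by collisions from \citet{sic}, and optimistic indices from \citet{ucb}. From \citet{bp} we take the observation that a deviator can add collisions but cannot remove them, the cross-checking of messages, and the use of serial dictatorship \citep{as} in this problem. Punishments that spread by contagion go back to \citet{kandori}. The main new component is Quota and its analysis.

\section{Setting}\label{sec:setting}

There are $K\ge2$ arms and $T\ge 2$ rounds. In each round, arm $k$ draws a reward from a fixed distribution on $[0,1]$ with mean $\mu_k$, independently of the past and of the current choices. Write $\mu_{(1)}\ge\dots\ge\mu_{(K)}$ for the sorted means, $V_n=\sum_{r\le n}\mu_{(r)}$, and $y_+=\max\{y,0\}$.

A \emph{schedule}, fixed in advance, assigns each player $j$ an interval $I_j\subseteq[T]$ in which she is active. There are at most $x$ players in total, and the number $N_t$ active in round $t$ is at most $K$. In the \emph{static} setting, $N$ players are active throughout. In the \emph{dynamic} setting the schedule is arbitrary. In each round the active players pull arms simultaneously. A player alone on her arm receives and observes its reward. Otherwise she receives zero and observes only that she collided. The regret is
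\[
R=\sum_{t=1}^T V_{N_t}-\E[\text{total reward of all players}].
\]

An \emph{algorithm} is a single randomized rule given to every player. It may use $K$, $T$, $x$, the common labels of the arms and the player's own observations. As in \citet{rss}, it may also use the round number modulo an epoch length. Players have no identifiers and no shared randomness. Entries and exits are not announced, and a player has no warning of her own exit.

Players who follow the algorithm are \emph{honest}. The others are \emph{deviators}, and they form a \emph{coalition} run by one controller. The controller knows the reward distributions, the schedule, and all past actions, observations and coin tosses of all players. It does not see the coins that honest players toss for the current round. In each round, every active deviator pulls at most one arm.

\begin{defn}
An algorithm is \emph{$\epsilon$-collusion-proof} on an instance if, for every set $C$ of players and every joint strategy of $C$, the expected total reward of $C$ exceeds by at most $\epsilon$ its expected total reward when everyone is honest.
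\end{defn}

The definition allows side payments within $C$, so some members may sacrifice their rewards for others. Restricting to $|C|=1$ gives an $\epsilon$-Nash equilibrium. The coalition of all players can play optimally, so the definition also implies $R\le\epsilon$.

\section{Algorithms and Analysis}\label{sec:alg}

We write Seats$(m)$ for the Musical Chairs procedure on all $K$ arms, run for $m$ rounds. The player pulls uniformly random arms until her first collision-free pull. That arm becomes her \emph{seat}, and she pulls it for the remaining rounds. If she always collides, she takes seat $1$.

\subsection{The Quota Subroutine}

Suppose that $h$ honest players face $c$ deviators, and let $n=h+c$. If the coalition were known to use arm $k$ with frequency $q_k$, each honest player could pull it with probability at least $q_k/c$. The coalition would then hold the arm with frequency at most
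\[
q_k(1-q_k/c)^h\le \frac{q_k}{1+hq_k/c}\le\frac cn .
\]
So imitating the coalition is a sufficient punishment. The difficulty is that $q$ cannot be observed, and honest players who follow every collision will also follow each other.

In Quota, each player first measures a number $\nu$ that lies between $h$ and $n$. When she plays a distribution $p$, she compares the frequency with which arm $k$ is vacant with $(1-p_k)^\nu$, the frequency expected from $\nu$ players behaving as she does. She imitates only the occupancy left unexplained. Set
\[
\rho=(8K)^{-3},\qquad \eta=\rho^3,\qquad M=\rho^{-4},\qquad B=\rho^{-26},\qquad F=(M+2)B,
\]
and for $p\in[0,1]$, $z\ge0$ and $\nu\in[1,K]$ define
\[
G(p,z,\nu)=\rho+\frac{\big((1-p)^\nu-z\big)_+}{(1-p)^\nu+\rho}.
\]

\algbox{Subroutine Quota ($F$ rounds)}{
\begin{enumerate}
\item Run Seats$(B)$.
\item For $B$ rounds, pull a uniformly random arm with probability $\rho^6$, and your seat otherwise. If $Y$ collisions occurred away from your seat, set $\hat\nu=\min\{K,\,1+KY/(\rho^6B)\}$.
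\item Let $p$ be uniform on $[K]$. In each of $M$ blocks, make $B$ independent pulls from $p$. Let $Y_k$ be the number of collision-free pulls of arm $k$ in the block, and set
\[
\hat z_k=\frac{(1-p_k)Y_k}{p_kB},\qquad g_k=G(p_k,\hat z_k,\hat\nu),\qquad p\leftarrow p+\eta\,(g-\|g\|_1\,p).
\]
\end{enumerate}}

Since $\rho\le g_k\le 2$, the update keeps $p$ a probability vector. The new value of $p_k$ is at least $(1-2K\eta)p_k+\eta\rho$, so by induction
\begin{equation}\label{eq:floor}
p_k\ge\rho/(2K)\ge\rho^2\qquad\text{in every block.}
\end{equation}

\subsection{Analysis of the Quota Subroutine}

\begin{theorem}\label{thm:quota}
Suppose $h\ge1$ honest players start Quota in the same round, and $c\ge1$ deviators are present, with $n=h+c\le K$. Let $W_k$ be the number of its $F$ rounds in which arm $k$ is pulled by a deviator and by no honest player. For every preceding history and every strategy of the coalition,
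\[
\E[W_k]\le \frac cn\,F\qquad\text{for all }k\in[K].
\]
\end{theorem}

We also have $\sum_kW_k\le cF$. Under these constraints, $\sum_k\mu_k\E[W_k]$ is largest when each of the best $n$ arms has weight $cF/n$. This gives the form that we will use.

\begin{corollary}\label{cor:quota}
The coalition's expected reward during Quota is at most $F\cdot cV_n/n$. Here $V_n$ is computed from the deviators' common vector of means, and the honest players' means play no role.
\end{corollary}

The proof of Theorem~\ref{thm:quota} rests on three lemmas. Let $C_t$ be the set of arms pulled by deviators in round $t$, let $A$ be the set of honest seats, and let $\nu$ be the average of $|A\cup C_t|$ over Step 2. For a block of Step 3, let $p^i$ be the distribution of honest player $i$, let $q_k$ be the fraction of rounds with $k\in C_t$, and set
\[
P_k=\prod_{i\text{ honest}}(1-p^i_k),\qquad z_k=(1-q_k)P_k .
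\]
The first lemma shows that all honest players measure the same quantities, although the coalition can influence their values.

\begin{lemma}\label{lem:est}
With probability at least $1-\rho$, we have $\nu\in[h,n]$, and every honest player has $|\hat\nu-\nu|\le\rho^5$ and $|\hat z_k-z_k|\le\rho^5$ for all arms and blocks.
\end{lemma}

The update is a contraction in $\ell_1$. The honest players therefore keep almost identical distributions, and cannot mistake each other for deviators.

\begin{lemma}\label{lem:sync}
On the event of Lemma~\ref{lem:est}, fix a block and an honest player. Let $p$ be her distribution in the block, let $g$ be the vector she computes at its end, and let $a_k=(1-p_k)^\nu$. Then
\[
|P_k-(1-p_k)^h|\le\rho^2/2,\qquad \|g\|_1\le c+2K\rho,\qquad z_k\ge a_k-(a_k+\rho)g_k .
\]
\end{lemma}

Because $\nu$ may exceed $h$, part of the coalition's activity goes unnoticed. The next inequality shows that this part is too small to take the coalition above its share.

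\begin{lemma}\label{lem:ineq}
For integers $h,c\ge1$, $n=h+c$ and $p\in[0,1]$,
\[
(1-p)^h-(1-p)^n(1-cp)_+\le\frac cn-\frac1{64n^2}.
\]
\end{lemma}

\subsection{The Rotating Chairs (RC) Algorithm}

In RC, the players find out which seats are occupied, exchange their rankings of the arms, and take turns at choosing first. Let $L=\lceil K\ln(K^2T)\rceil$ and $\ell=\ln(2KT)$.

\paragraph{Roll call.} There is one slot of $L$ rounds for each arm. A player pulls uniformly random arms in the slot of her own seat, and pulls her seat in all other slots. Her \emph{roster} consists of her seat and every arm that she never pulled without collision in her slot.

\paragraph{Exchange.} A player ranks the arms by decreasing index $\hat\mu_k+\sqrt{\ell/m_k}$. Here $m_k$ and $\hat\mu_k$ are the number and average reward of her collision-free pulls of $k$ in sharing rounds (defined next), and the index is infinite if $m_k=0$.

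The exchange has two passes, each with a slot for every ordered pair $(s,s')$ of distinct arms. In this slot everyone pulls her own seat, except that the owner of $s$ transmits a message of fixed length. She uses two rounds per bit, pulling $s'$ then $s$ for a one, and $s$ then $s'$ for a zero. The owner of $s'$ reads the message if $s$ is on her roster. A bit with no collision or with two collisions is illegal.

In the first pass each player sends her ranking. In the second she sends her \emph{table}, which consists of her roster and the ranking she holds for each seat on it. Unreadable rankings are replaced by a default. After both passes, she \emph{accepts} if all the messages she read were legal and well formed, and all the tables she read equal her own. An exchange takes $L_1=O(K^4\log K)$ rounds.

\paragraph{Sharing.} Suppose the player's roster has $n'$ seats. In round $t$ she sorts the roster and rotates it by $t\bmod n'$ places. She goes through the seats in this order, assigning to each the highest arm in its ranking that is still unassigned. She pulls the arm assigned to her own seat.

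\paragraph{Enforcing.} Time is cut into \emph{frames} of $F$ rounds, starting from round $1$. An enforcing player pulls uniformly random arms until a frame begins, and then runs Quota in every frame.

\algbox{Algorithm RC}{
\begin{enumerate}
\item Run Seats$(L)$, a roll call and an exchange. Then share.
\item For every seat $s$ on the roster and arm $k$, count the sharing rounds in which $k$ was assigned to $s$. Whenever a count reaches one of $1,2,4,\dots$, run another exchange and then resume sharing.
\item If you do not accept an exchange, or if you collide while sharing, abandon the steps above and enforce in all remaining rounds.
\end{enumerate}}

\subsection{Analysis of the RC Algorithm}

\begin{theorem}\label{thm:static}
In the static setting, let $\Delta=\min\{\mu_{(r)}-\mu_k: r\le N,\ \mu_k<\mu_{(r)}\}$, with $\min\emptyset=\infty$. Then RC has regret at most $\epsilon$ and is $\epsilon$-collusion-proof, where
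\[
\epsilon=O\!\left(\frac{NK\log(KT)}{\Delta}\right)+K^{O(1)}\log T .
\]
\end{theorem}

Now suppose that each player $j$ has her own means $\mu^j_k$. Sublinear regret against the best assignment is then incompatible with equilibrium, and \citet{bp} use \emph{random serial dictatorship} as the benchmark. The players are put in a uniformly random order, and each takes her best remaining arm. Let $v_j$ be the expected mean reward of player $j$ under this rule. We use the variant of RC that cycles through all $n'!$ orders of the roster, in lexicographic order, in place of its $n'$ rotations.

\begin{theorem}\label{thm:hetero}
In the static setting, suppose $|\mu^j_k-\mu^j_{k'}|\ge\Delta>0$ for every player $j$ and all $k\ne k'$. Under this variant of RC, every player $j$ earns at least $Tv_j-\epsilon$ in expectation if all are honest, and at most $Tv_j+\epsilon$ if she alone deviates, where
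\[
\epsilon=O\!\left(\frac{NK\log(KT)}{\Delta^2}\right)+N!\,K^{O(1)}\log T .
\]
In particular, the variant is a $2\epsilon$-Nash equilibrium.
\end{theorem}

Neither algorithm is given $N$ or $\Delta$. We state the supporting lemmas so that they also cover the dynamic algorithm of Section~\ref{sec:drc}, which restarts RC every $D$ rounds and omits its Step 2.

A \emph{session} is an interval $I$ with a fixed set of $n$ active players, in whose first round all the honest ones start RC. Rounds and frames are numbered from its start. A player runs at most $J$ exchanges in a session, where $J=1+K^2(1+\lfloor\log_2T\rfloor)$ with Step 2 and $J=1$ without it. She therefore spends at most
\[
\Lambda=(K+1)L+JL_1
\]
rounds neither sharing nor enforcing. Note that $KJ\le\Lambda$. Statements about a session hold conditionally on any earlier history.

\begin{lemma}\label{lem:roster}
With probability at least $1-2/T$, the following event $\mathcal G$ holds: the honest players have distinct seats, and each honest roster contains all these seats and has size at most $n$. On $\mathcal G$, if all honest players start an exchange together and all accept, then they hold the same table, and it contains their true rankings. If there are no deviators, then on $\mathcal G$ they do accept.
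\end{lemma}

In a session with an honest player, let $\tau$ be the first round in which some honest player enforces, or $|I|+1$ if there is none. Call round $t$ \emph{quiet} if $\mathcal G$ holds, $t<\tau-1$, and the honest players are sharing. Call a frame \emph{enforced} if it lies within the session and all honest players run Quota in it.

\begin{lemma}\label{lem:rounds}
The quiet rounds form at most $J$ intervals. In each quiet round, the honest players use the same table, it contains their true rankings, and none of them collides. The expected number of rounds that are neither quiet nor in an enforced frame is at most $4F+3K\Lambda$. With no deviators, the expected number of rounds that are not quiet is at most $2\Lambda$.
\end{lemma}

We return to common means. Suppose honest player $i$ shares in round $t$, has position $r\le N_t$ in her order of the seats, and pulls arm $a$ without collision. Her \emph{shortfall} in that round is $(\mu_{(r)}-\mu_a)_+$. In all other rounds it is zero. Let $Z_i(I)$ be her total shortfall in $I$, and let $Z_i=Z_i([T])$.

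\begin{lemma}\label{lem:session}
In a session $I$ with no deviators, each player $j$ has expected reward at least
\[
|I|\,V_n/n-\E[Z_j(I)]-3\Lambda .
\]
In a session with $c$ deviators, the coalition has expected reward at most
\[
c\,|I|\,V_n/n+\sum_{i\text{ honest}}\E[Z_i(I)]+4K(F+K\Lambda).
\]
\end{lemma}

\begin{lemma}\label{lem:learn}
Whatever the other players do, an honest player $i$ satisfies $\E[Z_i]\le1+K+16K\ell/\Delta$ under RC, with $\Delta$ as in Theorem~\ref{thm:static}, and $\E[Z_i]\le1+2KD+6\sqrt{\ell K|I_i|}$ under DRC.
\end{lemma}

\subsection{The Dynamic Rotating Chairs (DRC) Algorithm}\label{sec:drc}

The shared clock divides time into epochs of $D$ rounds. Each epoch starts a new run of RC, but players keep their reward samples. The honest players never need to decide whether an unexpected collision came from a newcomer or from a deviator. They enforce in both cases, and they stop at the end of the epoch.

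\algbox{Algorithm DRC (epoch length $D$)}{
\begin{enumerate}
\item On entering, pull uniformly random arms until an epoch begins.
\item In each epoch, run RC from its beginning, without its Step 2.
\item Between epochs, keep the statistics $m_k,\hat\mu_k$ and discard everything else.
\end{enumerate}}

\subsection{Analysis of the DRC Algorithm}

Here $J=1$, so $\Lambda=O(K^4\log(KT))$.

\begin{theorem}\label{thm:dynamic}
Let $D=\lceil\sqrt{\Lambda T/x}\,\rceil$. For all reward distributions and all schedules with at most $x$ players, DRC has regret
\[
R=O\big(K^3\sqrt{xT\log(KT)}\big)
\]
and is $\epsilon$-collusion-proof with
\[
\epsilon=O\big(K^4\sqrt{xT\log(KT)}+F\sqrt{xT}\big)=K^{O(1)}\sqrt{xT\log T}.
\]
\end{theorem}

The proof compares the reward of a set $C$ with its \emph{equal share},
\[
f(C)=\sum_{j\in C}\ \sum_{t\in I_j}V_{N_t}/N_t .
\]
The set receives almost its equal share when everyone is honest, and little more than that under any deviation. The proof gives bounds for every $D$. In particular, if $x$ is unknown, $D=\lceil\sqrt{\Lambda T}\,\rceil$ gives the same statement with $x$ in place of $\sqrt x$.

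\section{Comparison to Previous Algorithms}\label{sec:compare}

The next theorem shows that the rate in Theorem~\ref{thm:dynamic} cannot be improved beyond logarithms, and that newcomers must be treated as equals.

\begin{theorem}\label{thm:lower}
Consider any algorithm.
\begin{enumerate}
\item If $T\ge Kx$, there is an instance with $x$ players on which its regret is $\Omega(\sqrt{KxT})$. Hence it is not $\epsilon$-collusion-proof on all instances unless $\epsilon=\Omega(\sqrt{KxT})$.
\item Fix the reward distributions and $2\le n\le K$, and suppose the algorithm is $\epsilon$-collusion-proof on all schedules with $n$ players. Let one player enter when $m$ rounds remain, let the other $n-1$ enter at any earlier times, and let all stay until the end. Then the newcomer's expected reward is within $2\epsilon$ of $mV_n/n$.
\end{enumerate}
\end{theorem}

The first part follows from the single-player lower bound. Together with Theorem~\ref{thm:dynamic}, it shows that resistance to collusion does not change the optimal dependence of the regret on $x$ and $T$, up to logarithms. The second part is a formal version, for changing populations, of the need for fairness discussed by \citet{bp}. When $\mu_{(1)}>\mu_{(2)}$, it rules out every algorithm in which an early player settles on the best arm and a later player leaves her alone.

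Taking turns must also be backed by a punishment. Pulling arms uniformly is too weak: if one arm has mean $1$ and the others have mean $0$, a deviator on the good arm earns $(1-1/K)^{n-1}$ per round, while her share is $1/n$. For this reason, \citet{bp} direct their punishment at the arms with high estimated means. In our feedback model, a deviator can prevent the estimate from being formed. Assuming that every blocked arm is valuable invites the opposite attack, in which an accomplice blocks a worthless arm to draw the punishment away. Theorem~\ref{thm:quota} covers both attacks, because it limits the coalition's use of every arm at once.

For a fixed population with one deviator and rewards visible during collisions, the bounds of \citet{bp} have a better dependence on $K$, $N$ and the gaps than Theorem~\ref{thm:static}. Our results apply when those assumptions fail.

\section{Discussion}\label{sec:discussion}

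We have shown that a changing population of anonymous players can learn and share the best arms at the optimal rate, while no coalition gains more than that rate by deviating. Collision indicators alone are enough to enforce equal shares.

The guarantees have limitations. The frame length $F=O(K^{90})$ is polynomial but far too large for practical use, and we chose its parameters to keep the proof short. It enters the incentive bounds, but not the regret bound of Theorem~\ref{thm:dynamic}. Finding the shortest $F$ for which Theorem~\ref{thm:quota} can hold is a natural problem. Our equilibria are approximate, and we do not claim subgame perfection. Theorem~\ref{thm:hetero} handles only one deviator, and its factor $N!$ comes from enumerating all orders.

Two further questions remain. The first is whether the shared clock can be removed. We use it to make the honest players start Quota together, which ensures $\nu\ge h$. The second is whether similar guarantees hold for adversarial rewards. There it is not enough to limit how often a coalition holds an arm, because it may choose the most valuable rounds.

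\appendix
\section{Proofs}\label{app}

Let $\E_t$ denote expectation conditioned on everything before round $t$ and on the deviators' choices in round $t$. Under this conditioning the honest players choose independently. We use the Azuma--Hoeffding inequality in the following form. If $X_t\in[0,b]$ is determined by the end of round $t$, then over any $B$ given consecutive rounds,
\[
\Pr\Big(\Big|\frac1B\sum_t\big(X_t-\E_t[X_t]\big)\Big|\ge u\Big)\le2\exp(-2Bu^2/b^2).
\]
Rewards are independent of the current choices, so in computing expected rewards we replace the reward of each collision-free pull by its mean.

\subsection{Analysis of the Quota Subroutine}

\subsubsection{Proof of Lemma~\ref{lem:est}}

In any round, the other players occupy at most $K-1$ arms. So an unseated honest player finds a seat with probability at least $1/K$, and all honest players find seats except with probability $Ke^{-B/K}\le Ke^{-1/\rho}$. These seats are distinct, because a seat is taken only by a collision-free pull and its owner keeps pulling it. Then $h\le|A\cup C_t|\le n$ in every round, so $\nu\in[h,n]$.

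Suppose the seats are distinct, and fix an honest player. In Step 2, let $X_t=K\rho^{-6}$ if she collides away from her seat, and $X_t=0$ otherwise. Then $\E_t[X_t]$ is the expected number of arms, other than her seat, pulled by other players. This number is $|A\cup C_t|-1$ if the other honest players all pull their seats, and each one who moves changes it by at most one. Hence
\[
\big|\E_t[X_t]-(|A\cup C_t|-1)\big|\le K\rho^6\le\rho^5/2 .
\]
Apply Azuma--Hoeffding with $b=\rho^{-7}$ and $u=\rho^5/2$. Truncating the estimate at $K$ cannot increase its error, so $|\hat\nu-\nu|\le\rho^5$ except with probability $2\exp(-\rho^{-2}/2)\le2e^{-1/\rho}$.

In a block of Step 3, let $X_t=(1-p^i_k)/p^i_k$ if player $i$ pulls $k$ without collision, and $X_t=0$ otherwise. Then $\E_t[X_t]=P_k\mathbf 1\{k\notin C_t\}$, whose average over the block is $z_k$. By \eqref{eq:floor}, $X_t\le\rho^{-2}$. So $|\hat z_k-z_k|\le\rho^5$ except with probability $2\exp(-2\rho^{-12})\le2e^{-1/\rho}$.

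The total failure probability is at most $(3K+2K^2M)e^{-1/\rho}\le\rho^{-5}e^{-1/\rho}\le\rho$, since $1/\rho\ge4096$.\qed

\subsubsection{Proof of Lemma~\ref{lem:sync}}

With $a=(1-p)^\nu$, we can write $G=\rho+\big(1-\frac{z+\rho}{a+\rho}\big)_+$. This expression is nondecreasing in $a$ and $(1/\rho)$-Lipschitz in each of $a$ and $z$. For $\nu\in[1,K]$, the quantity $a$ is $K$-Lipschitz in $p$ and $1$-Lipschitz in $\nu$. Thus $G$ is nonincreasing and $(K/\rho)$-Lipschitz in $p$, and $(1/\rho)$-Lipschitz in each of $z$ and $\nu$.

Fix a block and its realized vector $z$. For a probability vector $u$, define
\[
\bar g_k(u)=G(u_k,z_k,\nu),\qquad \lambda(u)=\|\bar g(u)\|_1\in[K\rho,2K],\qquad \Gamma(u)=u+\eta\big(\bar g(u)-\lambda(u)u\big).
\]
Take probability vectors $u,u'$, and put $\delta=u-u'$ and $\sigma=\bar g(u)-\bar g(u')$. Then
\[
\Gamma(u)-\Gamma(u')=(1-\eta\lambda(u))\delta+\eta\sigma-\eta\Big(\sum_k\sigma_k\Big)u'.
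\]
We have $\sigma_k\delta_k\le0$. Also $\eta|\sigma_k|\le(1-\eta\lambda(u))|\delta_k|$, because $\eta(2K+K/\rho)\le1$. So the first two terms together have norm $(1-\eta\lambda(u))\|\delta\|_1-\eta\|\sigma\|_1$. The last term has norm at most $\eta\|\sigma\|_1$. Therefore
\[
\|\Gamma(u)-\Gamma(u')\|_1\le(1-\eta K\rho)\|u-u'\|_1 .
\]

By Lemma~\ref{lem:est}, the vector $g$ of an honest player with distribution $p$ satisfies
\begin{equation}\label{eq:gerr}
|g_k-\bar g_k(p)|\le2\rho^4 .
\end{equation}
Her next distribution is thus within $4\eta K\rho^4$ of $\Gamma(p)$ in $\ell_1$. If two honest distributions are at distance $d$ in one block, their distance in the next is at most $(1-\eta K\rho)d+8\eta K\rho^4$. They start equal, so $d\le8\rho^3$ throughout. It follows that $|P_k-(1-p_k)^h|\le8K\rho^3\le\rho^2/2$, which is the first claim.

Since $\nu\ge h$, we get $P_k\ge a_k-\rho^2/2$, and so
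\[
a_k-z_k=a_k-(1-q_k)P_k\le q_ka_k+\rho^2/2 .
\]
Hence $\bar g_k(p)\le q_k+3\rho/2$, and $g_k\le q_k+2\rho$ by \eqref{eq:gerr}. Summing over $k$ and using $\sum_kq_k\le c$ gives the second claim. Finally, \eqref{eq:gerr} and $\rho\ge2\rho^4$ give $g_k\ge(a_k-z_k)/(a_k+\rho)$, which is the third claim.\qed

\subsubsection{Proof of Lemma~\ref{lem:ineq}}

The case $p=1$ is immediate. Otherwise let $r=h/c$ and $y=-c\ln(1-p)\ge cp$. Then $c/n=1/(1+r)$, and the left-hand side is at most
\[
\varphi(y)=e^{-ry}\big(1-e^{-y}(1-y)_+\big).
\]
Let $y_0=1-h/(4n)$, which lies in $[3/4,1]$.

Suppose $y\le y_0$. The function $e^y-y^2/2$ is convex on $[0,1]$, and comparing it with its chord gives $e^y-1+y\le y\,(e-(1-y)/2)$. Also $ye^{-(1+r)y}\le1/(e(1+r))$. Therefore
\[
\varphi(y)=e^{-(1+r)y}(e^y-1+y)\le\frac{c}{en}\Big(e-\frac h{8n}\Big)=\frac cn-\frac{ch}{8en^2}\le\frac cn-\frac1{64n^2}.
\]

Suppose $y\ge y_0$. Then $\varphi(y)\le e^{-ry_0}$. Since $h/n\le r$ and $y_0\ge3/4$,
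\[
e^{ry_0}\ge1+ry_0+\frac{r^2y_0^2}2\ge1+r-\frac{r^2}4+\frac{9r^2}{32}=1+r+\frac{r^2}{32}.
\]
Using $1+r+r^2/32\le(1+r)^2$ and $ch\ge n/2$, we conclude that
\[
\frac cn-\varphi(y)\ge\frac{r^2}{32(1+r)^3}=\frac{h^2c}{32n^3}\ge\frac1{64n^2}.\qed
\]

\subsubsection{Proof of Theorem~\ref{thm:quota}}

Fix an arm $k$. For each block let $w=q_kP_k=P_k-z_k$. The distributions $p^i$ are fixed at the start of the block, and the deviators choose without seeing the current coins. Hence
\begin{equation}\label{eq:W}
\E[W_k]\le2B+B\,\E\Big[\sum_{\text{blocks}}w\Big].
\end{equation}

Work on the event of Lemma~\ref{lem:est}, and follow one honest player. In a given block, write $p$ for her probability of arm $k$, $p^+$ for its updated value, and $a=(1-p)^\nu$. Define on $[0,1]$ the functions
\[
\theta(u)=\min\{1,(1-cu)_+/\rho\},\qquad \psi(u)=\theta(u)\big((1-u)^\nu+\rho\big).
\]
Since $z_k\ge0$ and $\theta(p)\in[0,1]$, Lemma~\ref{lem:sync} gives $z_k\ge\theta(p)a-\psi(p)g_k$. The update rule and the same lemma give
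\[
g_k=\|g\|_1\,p+\frac{p^+-p}\eta\le cp+2K\rho+\frac{p^+-p}\eta .
\]
Now use $P_k\le(1-p)^h+\rho$, $0\le\psi\le2$, and the fact that $cp<1$ whenever $\theta(p)>0$. We obtain
\[
w\le(1-p)^h-\theta(p)\,a\,(1-cp)+(4K+2)\rho+\psi(p)\frac{p^+-p}\eta .
\]
We have $\theta(p)(1-cp)\ge(1-cp)_+-\rho$, and $a\ge(1-p)^n$ because $\nu\le n$. So Lemma~\ref{lem:ineq} yields
\begin{equation}\label{eq:w}
w\le\frac cn-\frac1{64K^2}+(4K+3)\rho+\psi(p)\frac{p^+-p}\eta .
\end{equation}

The last term nearly telescopes. Let $\Psi(u)=\int_0^u\psi\in[0,2]$. The function $\psi$ is the same in all blocks and is $(3K/\rho)$-Lipschitz, and $|p^+-p|\le2K\eta$. Hence
\[
\psi(p)(p^+-p)\le\Psi(p^+)-\Psi(p)+6K^3\eta^2/\rho\le\Psi(p^+)-\Psi(p)+\eta\rho .
\]
Over the $M$ blocks, the last term of \eqref{eq:w} therefore sums to at most $2/\eta+M\rho=3M\rho$.

Outside the event of Lemma~\ref{lem:est} we use $w\le1$. Since $2\le M\rho$, inequality \eqref{eq:W} gives
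\[
\E[W_k]\le MB\Big(\frac cn-\frac1{64K^2}+(4K+8)\rho\Big)\le\frac cn\,F ,
\]
where the last step uses $(4K+8)\rho\le8K\rho=1/(64K^2)$.\qed

\subsection{Analysis of the RC Algorithm}

\subsubsection{Proof of Lemma~\ref{lem:roster}}

As in Lemma~\ref{lem:est}, the honest players obtain distinct seats except with probability $Ke^{-L/K}\le1/T$. During one honest player's slot in the roll call, the other honest players pull their seats. Those seats are therefore on her roster.

Let $u$ be the number of arms she has not yet pulled without collision in her slot. Other players occupy at most $n-1$ arms in any round. So in each round, $(u-n+1)_+$ decreases by one with conditional probability at least $(u-n+1)_+/K$. Its expectation at the end of the slot is at most $K(1-1/K)^L\le1/(KT)$. By Markov's inequality and a union bound, all honest players end with $u\le n-1$ except with probability $1/T$. Their rosters then have size at most $n$.

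On $\mathcal G$, each honest player reads the messages of all other honest players. The round in which an honest sender visits the receiver's seat always produces a collision. So each of her bits is either read correctly or found illegal. If all honest players accept, the first pass therefore gave them each other's true rankings, and the second pass shows that their tables are equal. With no deviators, every roster equals the set of occupied seats, and the only collisions in an exchange are the intended ones. So everyone accepts.\qed

\subsubsection{Proof of Lemma~\ref{lem:rounds}}

On $\mathcal G$, the honest players start the first exchange together. If all accept, they hold the same table by Lemma~\ref{lem:roster}. They then compute the same assignments and the same counts, so they start the next exchange together unless someone has begun to enforce. By induction, they share and exchange in the same rounds before $\tau$. A collision of an honest player in sharing round $t$ implies $\tau\le t+1$. This proves the first two claims. It also shows that, on $\mathcal G$, at most $\Lambda+1$ rounds before $\tau$ are not quiet.

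The failure of $\mathcal G$ contributes at most $2$ rounds in expectation. With no deviators, on $\mathcal G$ all exchanges are accepted and the common assignment causes no collisions, so $\tau=|I|+1$. As $\Lambda+3\le2\Lambda$, the last claim follows.

It remains to count the rounds from $\tau$ onward. Call a frame \emph{mixed} if some but not all honest players are enforcing in its first round. A round $t\ge\tau$ outside the enforced frames lies in the frame containing $\tau$, in a final incomplete frame, or in a mixed frame. The first two cases account for at most $2F$ rounds.

For an honest player $i$, let $X_i$ count the rounds that lie in Step 3 of Quota in a mixed frame and in which $i$ is not enforcing. She is sharing in all but at most $\Lambda$ of them. When she shares, her arm is determined by the past. By \eqref{eq:floor}, an enforcing player pulls this arm with conditional probability at least $\rho^2$, after which $i$ enforces until the session ends. Hence $\E[X_i]\le\Lambda+\rho^{-2}$.

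Every mixed frame except the last is complete and has an honest player who does not enforce at any time in it. Such a frame adds at least $MB\ge F/2$ to $\sum_iX_i$. The expected number of rounds in mixed frames is therefore at most
\[
F+2K(\Lambda+\rho^{-2})\le2F+2K\Lambda .
\]
The total is at most $(\Lambda+3)+4F+2K\Lambda\le4F+3K\Lambda$.\qed

\subsubsection{Proof of Lemma~\ref{lem:session}}

If no player is honest, the second bound holds because the total mean reward per round is at most $V_n$. So assume there are $h=n-c\ge1$ honest players.

Consider an interval of $m$ quiet rounds. The common roster has size $n'\le n$, and the position $r_i(t)$ of honest player $i$ cycles through $1,\dots,n'$. Since $V_n/n\le V_{n'}/n'\le1$,
\begin{equation}\label{eq:cycle}
\sum_t\mu_{(r_i(t))}\ge m\,V_{n'}/n'-K\ge m\,V_n/n-K .
\end{equation}
Let $Q$ be the number of quiet rounds. By \eqref{eq:cycle}, the means of the arms that $i$ pulls in those rounds sum to at least
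\begin{equation}\label{eq:honest}
Q\,V_n/n-KJ-Z_i(I).
\end{equation}
With no deviators, $\E[Q]\ge|I|-2\Lambda$. Since $KJ\le\Lambda$, the first bound follows.

Now let $c\ge1$. In a quiet round every honest player collects the reward of her arm, and the mean rewards of all players sum to at most $V_n$. By \eqref{eq:honest}, the coalition's mean rewards over the quiet rounds sum to at most
\[
Q\,V_n-hQ\,V_n/n+K^2J+\sum_{i\text{ honest}}Z_i(I)=cQ\,V_n/n+K^2J+\sum_{i\text{ honest}}Z_i(I).
\]
Whether a frame is enforced is determined by the history before it. So Corollary~\ref{cor:quota} bounds the coalition's expected reward in enforced frames by $cV_n/n$ times their expected total length. Each remaining round gives the coalition at most $K$. By Lemma~\ref{lem:rounds}, the additive terms other than the shortfalls total at most $K^2J+K(4F+3K\Lambda)\le4K(F+K\Lambda)$.\qed

\subsubsection{Proof of Lemma~\ref{lem:learn}}

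Whether a reward is recorded is decided before it is drawn. So the successive samples that $i$ records from an arm are independent draws from its distribution. By Hoeffding's inequality and a union bound, except with probability $2KTe^{-2\ell}\le1/T$, we have $|\hat\mu_k-\mu_k|\le\sqrt{\ell/m_k}$ for all arms at all times. The exceptional event adds at most $1$ to $\E[Z_i]$. Assume that it does not occur.

Let $m_0=1$ for RC and $m_0=2D$ for DRC. Consider her $m$th recorded pull of arm $a$, with $m>m_0$. Her current ranking was computed from at least $m/2$ samples of $a$. In RC this holds because all her earlier sharing rounds were collision-free and she re-ranks at each power of two. In DRC it holds because she re-ranks in every epoch. The indices $U_k$ behind her current ranking thus satisfy
\begin{equation}\label{eq:index}
U_k\ge\mu_k\ \text{ for all }k,\qquad U_a\le\mu_a+\sqrt{8\ell/m}.
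\end{equation}
At position $r$, she is assigned one of the first $r$ arms of her own ranking, whatever the rest of her table says. At least $r$ arms have index at least $\mu_{(r)}$, so $U_a\ge\mu_{(r)}$. Her shortfall is therefore at most $\sqrt{8\ell/m}$.

In RC, a positive shortfall is at least $\Delta$, which forces $m\le8\ell/\Delta^2$. Since $\sum_{m\le y}m^{-1/2}\le2\sqrt y$, each arm contributes at most $1+16\ell/\Delta$. In DRC, an arm with $M_a$ recorded pulls contributes at most $2D+2\sqrt{8\ell M_a}$. The bound follows from $\sum_aM_a\le|I_i|$ and the Cauchy--Schwarz inequality.\qed

\subsubsection{Proof of Theorem~\ref{thm:static}}

The whole game is one session, with $\Lambda=K^{O(1)}\log T$. By Lemmas~\ref{lem:session} and~\ref{lem:learn}, a set of $c$ players earns at least $cTV_N/N-O(NK\ell/\Delta+K\Lambda)$ when all are honest. Under any deviation it earns at most $cTV_N/N+O(NK\ell/\Delta+KF+K^2\Lambda)$. Subtracting gives the bound on $\epsilon$, since $F=K^{O(1)}$. The first inequality with $c=N$ bounds the regret.\qed

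\subsubsection{Proof of Theorem~\ref{thm:hetero}}

Lemmas~\ref{lem:roster} and~\ref{lem:rounds} and inequality \eqref{eq:index} use neither common means nor the choice of orders, so they still apply. Say that an honest player makes a \emph{mistake} in a quiet round if she is not assigned her best arm among those remaining at her turn. If her $m$th recorded pull of $a$ is a mistake, then some arm $b$ has $U_a\ge U_b$ and, for her, a mean larger than that of $a$ by at least $\Delta$. On the event where \eqref{eq:index} holds, this forces $m=1$ or $m\le8\ell/\Delta^2$. So the expected number of quiet rounds with a mistake is $O(NK\ell/\Delta^2)$.

For an order $\pi$ of the $N$ players, let $v_j(\pi)$ be the mean reward of $j$ under serial dictatorship with the true means. Its average over $\pi$ is $v_j$. If all are honest, then in a quiet round with no mistake $j$ earns $v_j(\pi)$ for the current order $\pi$. The orders are periodic with period $N!$, so incomplete periods cost at most $J\cdot N!$ in total. Lemma~\ref{lem:rounds} now gives the lower bound.

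Suppose that $j$ alone deviates. The case $N=1$ is immediate, so let $N\ge2$. Consider a quiet round with no mistake. The common roster consists of the honest seats and at most one more.

If there is an extra seat, identify it with $j$, so that the current order is an order $\pi$ of all players. The honest players before $j$ in $\pi$ pull exactly their arms under serial dictatorship. Player $j$ earns nothing on those arms, so she earns at most $v_j(\pi)$.

If there is no extra seat, the honest players carry out serial dictatorship among themselves. Then $j$ earns at most $v_j(\pi)$ for each of the $N$ orders $\pi$ obtained by inserting her into the current order. So she earns at most the average of these $N$ values.

In both cases the upper bound averages to $v_j$ over a full period. In an enforced frame, Corollary~\ref{cor:quota} with $c=1$ bounds her expected reward per round by the average of her own $N$ largest means. This is at most $v_j$, since at position $r$ serial dictatorship gives her at least her $r$th largest mean. The mistakes, the incomplete periods and the remaining rounds add at most $O(NK\ell/\Delta^2)+J\cdot N!+4F+3K\Lambda$.\qed

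\subsection{Analysis of the DRC Algorithm}

\subsubsection{Proof of Theorem~\ref{thm:dynamic}}

Let $D\ge1$ be arbitrary. Call an epoch \emph{clean} if it has full length and the same players are active in all its rounds. A clean epoch is a session. There are at most $T/D$ clean epochs, and at most $2x+1\le3x$ others. In each of the others, both the reward and the equal share of any set of players lie in $[0,KD]$.

Since $\sum_j|I_j|\le KT$, Lemma~\ref{lem:learn} and the Cauchy--Schwarz inequality bound the expected total shortfall of the honest players by
\[
Z^*=x(1+2KD)+6K\sqrt{\ell xT},
\]
with or without deviations. Sum Lemma~\ref{lem:session} over the clean epochs. When everyone is honest, any set $C$ has expected reward at least
\[
f(C)-3xKD-3K\Lambda T/D-Z^* .
\]
Under any deviation by $C$, it has expected reward at most
\[
f(C)+3xKD+4K(F+K\Lambda)T/D+Z^* .
\]
The equal share of the set of all players is $\sum_tV_{N_t}$, and $\sqrt{\ell xT}\le xD+\Lambda T/D$. Therefore
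\[
R=O\big(KxD+K\Lambda T/D\big),\qquad \epsilon=O\big(KxD+K(F+K\Lambda)T/D\big).
\]
If $T\ge x\Lambda$, the stated choice of $D$ gives $R=O(K\sqrt{\Lambda xT})$ and $\epsilon=O(K^2\sqrt{\Lambda xT}+KF\sqrt{xT/\Lambda})$. If $T<x\Lambda$, both quantities are at most $KT\le K\sqrt{\Lambda xT}$. The theorem follows from $K^2\le\Lambda=O(K^4\log(KT))$.\qed

\subsection{Lower Bounds from Section~\ref{sec:compare}}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

For the first part we use the construction in the proof of Theorem 5.1 of \citet{acfs}. For every $m\ge K$ there is an $\alpha>0$ with the following property. If one uniformly chosen arm is Bernoulli$(1/2+\alpha)$ and the others are Bernoulli$(1/2)$, then every single-player algorithm has expected regret $\Omega(\sqrt{Km})$ over $m$ rounds. Take $m=\lfloor T/x\rfloor$, and let $x$ players be active one after another for $m$ rounds each. No player observes anything about her predecessors. The total regret, averaged over the choice of the best arm, is thus $\Omega(x\sqrt{Km})=\Omega(\sqrt{KxT})$. Some fixed choice of the best arm attains this bound. The statement about $\epsilon$ follows from $R\le\epsilon$.

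For the second part, let $S$ be the given schedule, and let $S'$ be the schedule in which all $n$ players enter when $m$ rounds remain. Let $C$ be the $n-1$ early players, let $u$ be the newcomer's expected reward in $S$, and put $V=mV_n$. Under honest play, the expected total reward in the last $m$ rounds lies in $[V-\epsilon,V]$ for both schedules. In $S'$ it is divided equally, by symmetry.

In $S'$, the coalition $C$ can simulate the earlier history that it would have had in $S$ and continue from there. It then earns at least $V-\epsilon-u$. Hence
\[
V-\epsilon-u\le\frac{n-1}nV+\epsilon,
\]
which gives $u\ge V/n-2\epsilon$. In $S$, the coalition can play honestly until the newcomer arrives, and then act as if its members had just entered. In the last $m$ rounds this earns at least $\frac{n-1}n(V-\epsilon)$, while honest play earns at most $V-u$. Hence
\[
\frac{n-1}n(V-\epsilon)\le V-u+\epsilon,
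\]
which gives $u\le V/n+2\epsilon$.\qed

\end{document}
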